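# Bilevel Optimization with One Lower-Level Gradient: A New Algorithm and Tight Trade-offs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel algorithms keep querying the lower-level gradient while the upper-level variable moves. For upper-level functions with unbounded smoothness, Hao, Gong and Liu (2024) showed that it is enough to do so periodically, at $O(\epsilon^{-2})$ values of the upper-level variable. We ask how many such refreshes are necessary. Under their assumptions the answer is one. Our algorithm estimates the lower-level gradient at the starting point from $O(\epsilon^{-2})$ samples and never queries it again. It still finds an $\epsilon$-stationary point with $O(\epsilon^{-4})$ upper-level gradients and Hessian-vector products, and both counts are optimal.

We then determine when periodic refreshes become necessary, by proving matching upper and lower bounds for every refresh budget. If the noise has only a finite $p$-th moment, $1<p<2$, the optimal rate requires $\Theta(\epsilon^{-(2-p)})$ refreshes. With exact oracles, a randomized algorithm reaches the optimal rate $\epsilon^{-2}$ with one lower-level gradient, while deterministic algorithms with $R$ refreshes need $\Theta(\epsilon^{-2}+\epsilon^{-3}/R)$ calls. The trade-offs persist even if each refresh solves the lower-level problem exactly.

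## 1 Introduction

In bilevel optimization, the objective is evaluated at the solution of a second optimization problem:
$$
\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y).
$$
Meta-learning and hyperparameter optimization are standard examples. We take $g$ to be strongly convex in $y$. The function $f$ may be nonconvex, and its smoothness may grow with its gradient. The goal is a point with $\|\nabla\Phi(x)\|\le\epsilon$.

Most methods query $\nabla_yg$ after every change of $x$. The BO-REP algorithm of Hao et al. (2024) does not. It uses upper-level gradients and Hessian-vector products in each of its $O(\epsilon^{-4})$ iterations, but it uses $\nabla_yg$ only at initialization and then once per period. Call each value of $x$ at which $\nabla_yg$ is queried a *refresh*. BO-REP makes $O(\epsilon^{-2})$ refreshes, which suggests a question:

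> How long can the period be, and what does a longer period cost?

**Table 1.** Oracle counts under bounded variance. "Other calls" are upper-level gradients and Hessian-vector products. BO-REP and SLIP also assume light-tailed lower-level gradient noise.

| Method | Smoothness of $f$ | Refreshes | Samples of $\nabla_yg$ | Other calls |
|---|---|---|---|---|
| StocBio (Ji et al., 2021) | bounded | $O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-4})$ | $\tilde O(\epsilon^{-4})$ |
| MA-SOBA (X. Chen et al., 2023) | bounded | $O(\epsilon^{-4})$ | $O(\epsilon^{-4})$ | $O(\epsilon^{-4})$ |
| BO-REP (Hao et al., 2024) | unbounded | $O(\epsilon^{-2})$ | $\tilde O(\epsilon^{-4})$ | $\tilde O(\epsilon^{-4})$ |
| SLIP (Gong et al., 2024a) | unbounded | $\tilde O(\epsilon^{-4})$ | $\tilde O(\epsilon^{-4})$ | $\tilde O(\epsilon^{-4})$ |
| **BO-DR (Theorem 1)** | unbounded | $1$ | $O(\epsilon^{-2})$ | $O(\epsilon^{-4})$ |
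| Lower bound (Theorem 2) | bounded | $1$ | $\Omega(\epsilon^{-2})$ | $\Omega(\epsilon^{-4})$ |

There are two difficulties. Between refreshes nothing pulls $y$ back toward $y^*(x)$, so errors accumulate along a path of length about $1/\epsilon$. In the other direction, a large tracking error does not by itself give a lower bound, since an algorithm might find a stationary point without tracking $y^*$ at all.

Our contributions are as follows. Here $N$ counts the other calls, $R$ counts the refreshes, and the problem constants are fixed.

- We introduce Bilevel Optimization by Dead Reckoning (BO-DR). Under the assumptions of Hao et al., and without their light-tail condition, it attains $N=O(\epsilon^{-4})$ while querying $\nabla_yg$ at a single point.
- For noise with a finite $p$-th moment, $p\in(1,2]$, we show that the optimal cost is
$$N=\Theta\big(\epsilon^{-2-q}+R^{1-q}\epsilon^{-2q}\big),\qquad q=\frac p{p-1}.$$
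Finite variance is therefore the exact threshold at which periodic refreshes stop being necessary.
- For exact oracles, the optimal cost is $\Theta(\epsilon^{-2})$ with randomization, for every $R\ge1$. Without randomization it is $\Theta(\epsilon^{-2}+\epsilon^{-3}/R)$.

Appendix A discusses earlier work and the techniques we take from it.

## 2 Preliminaries and Problem Setup

Norms are Euclidean for vectors and spectral for matrices. Write $u=(x,y)$, and let $H(u)=[H_x(u),H_y(u)]$ be the Jacobian of $u\mapsto\nabla_yg(u)$. With $u^*=(x,y^*(x))$, the hypergradient is (Ghadimi and Wang, 2018)
$$
\nabla\Phi(x)=\nabla_xf(u^*)-H_x(u^*)^\top z^*(x),\qquad z^*(x)=H_y(u^*)^{-1}\nabla_yf(u^*).
$$

**Assumption 1.** Whenever $\|u-u'\|\le(2L_{x,1}^2+2L_{y,1}^2)^{-1/2}$,
$$
\begin{aligned}
\|\nabla_xf(u)-\nabla_xf(u')\|&\le(L_{x,0}+L_{x,1}\|\nabla_xf(u)\|)\|u-u'\|,\\
\|\nabla_yf(u)-\nabla_yf(u')\|&\le(L_{y,0}+L_{y,1}\|\nabla_yf(u)\|)\|u-u'\|.
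\end{aligned}
$$

**Assumption 2.** (i) $\|\nabla_yf(x,y^*(x))\|\le M$ for all $x$. (ii) $g$ is $\mu$-strongly convex in $y$, and $\nabla g$ is $L$-Lipschitz. (iii) $H$ is $\rho$-Lipschitz. (iv) $\|y_0-y^*(x_0)\|\le D_0$ and $\Phi(x_0)-\inf\Phi\le\Delta$, where $\Delta\ge1$.

**Assumption 3.** Three oracles return unbiased estimates $\hat\nabla f(u)$, $\hat H(u)$ and $\hat\nabla_yg(u)$, using fresh randomness at every call. For some $p\in(1,2]$,
$$
\mathbb E\|\hat\nabla f-\nabla f\|^p\le\sigma^p,\qquad
\mathbb E\|\hat H-H\|^p\le\sigma^p,\qquad
\mathbb E\|\hat\nabla_yg-\nabla_yg\|^p\le\sigma_g^p.
$$
The oracles are *exact* if $\sigma=\sigma_g=0$.

**Remark.** The assumptions of Hao et al. imply these with $p=2$. Our algorithm only multiplies $\hat H$ and $\hat H^\top$ by vectors, whereas the lower bounds give away the whole matrix. Assumption 3 constrains moments only. It does not require the estimates to be derivatives of a common sample function, and our noisy lower bounds use this freedom.

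**Definition 1.** An *$(R,N)$-algorithm* calls $\hat\nabla_yg(x,\cdot)$ for at most $R$ distinct values of $x$, and makes at most $N$ calls to $\hat\nabla f$ and $\hat H$. It *succeeds* on an instance if its output satisfies $\|\nabla\Phi(\hat x)\|\le\epsilon$ with probability at least $2/3$.

Throughout, $q=p/(p-1)$ and $\kappa=L/\mu$. The positive constants $c,C$ may change from line to line. They may depend on the parameters above, except $\Delta$ and $\sigma_g$, and never on $\epsilon$, $R$ or the dimensions. "Small $\epsilon$" means below a threshold that may also depend on $\Delta$.

## 3 Algorithm and Theoretical Analysis

### 3.1 Main Challenges and Algorithm Design

**Main Challenges.** BO-REP freezes $y$ during a period. Its period must therefore end once $x$ has moved a distance of order $\epsilon$. A longer period requires moving $y$ without seeing its gradient. Under Assumption 1, the resulting error in $y$ enters the usual bias bound multiplied by $\|\nabla\Phi\|$. We must keep this error of order $\epsilon$ on average and below a constant at all times.

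**Algorithm Design.** We maintain an estimate $v_k$ of $\nabla_yg(u_k)$ by integrating $H$ along the path of the iterates, as a navigator integrates velocity between position fixes. Arjevani et al. (2020) used such an estimator, with recurring resets, for single-level problems.

The reason resets can be dropped here is a match of scales. Normalized steps give a path of length $O(1/\epsilon)$. Integrating along it with $N$ unbiased finite-variance samples gives an error of order $1/(\epsilon\sqrt N)$. This equals $\epsilon$ at $N=\epsilon^{-4}$, a budget that the upper level needs anyway.

> **Algorithm 1: BO-DR**
>
> **Input:** $x_0,y_0$, $z_0=0$; step size $\eta$, mesh $h$, period $I$, batch sizes $B,B_g$, and integers $k_0,K$.
>
> For $k=0,\dots,\bar K-1$, where $\bar K=2k_0+K$:
>
> 1. If $I$ divides $k$, overwrite $v_k$ with the mean of $B_g$ samples of $\hat\nabla_yg(u_k)$.
> 2. Let $(m_k,c_k)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$ be the mean of $B$ samples of $\hat\nabla f(u_k)-\hat H(u_k)^\top z_k$.
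> 3. Set $y_{k+1}=y_k-v_k/L$. Let $z_{k+1}$ be the projection of $z_k+c_k/L$ onto $\{\|z\|\le M/\mu\}$. Set $x_{k+1}=x_k-\eta m_k/\|m_k\|$ if $k\ge2k_0$ and $m_k\ne0$, and $x_{k+1}=x_k$ otherwise.
> 4. With $n_k=\lceil\|u_{k+1}-u_k\|/h\rceil$ and $\omega_k=(u_{k+1}-u_k)/n_k$, set
> $$v_{k+1}=v_k+\sum_{j=0}^{n_k-1}\hat H\big(u_k+(j+U_{k,j})\omega_k\big)\,\omega_k.$$
> The sum is zero if $n_k=0$.
>
> **Randomized version:** the $U_{k,j}$ are independent and uniform on $[0,1]$. Output $x_k$ for a uniformly random $k\in[2k_0,\bar K)$.
>
> **Deterministic version (exact oracles):** $U_{k,j}=1/2$. Output the $x_k$ with the smallest $\|m_k\|$ over $k\in[2k_0,\bar K)$.

We always take
$$
\begin{gathered}
k_0=\Big\lceil\kappa\log\Big(1+\frac{D_0+2M/\mu}{\eta}\Big)\Big\rceil,\qquad K=\lceil\Delta/\eta^2\rceil,\qquad I=\lceil\bar K/R\rceil,\\
B=1+\lfloor(\sigma/\eta)^q\rfloor,\qquad B_g=1+\big\lfloor\big(4\sigma_g/(L\eta)\big)^q\big\rfloor.
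\end{gathered}\tag{1}
$$
There are then at most $R$ periods, and $(1-1/\kappa)^{k_0}(D_0+2M/\mu)\le\eta$.

### 3.2 Main Results

**Theorem 1 (Upper bounds).** Under Assumptions 1–3, for small $\epsilon$ and every $R\ge1$, BO-DR with the parameters of Appendix D is a successful $(R,N)$-algorithm with the following costs.

(a) For noisy oracles and the randomized version,
$$N\le C\,\frac{\Delta}{\epsilon^{2+q}}\left(1+\Big(\frac{\Delta}{R\,\epsilon^{2-p}}\Big)^{q-1}\right).$$

(b) For exact oracles and the randomized version,
$$N\le C\,\frac{\Delta}{\epsilon^2}\Big(1+\frac\Delta R\Big)^{1/3}.$$

(c) For exact oracles and the deterministic version,
$$N\le C\,\frac{\Delta}{\epsilon^2}\Big(1+\frac{\Delta}{R\,\epsilon}\Big).$$

Each refresh uses at most $1+(C\sigma_g/\epsilon)^q$ gradient samples, all at one point.

**Remark.** The case $p=2$, $R=1$ gives the BO-DR row of Table 1. The lower-level gradient oracle then needs to be reliable only at $(x_0,y_0)$, and its noise level does not affect $N$.

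**Theorem 2 (Lower bounds).** Let $L_{x,1}=L_{y,1}=0$, $\mu=1/2$ and $M=D_0=1$. Let $L_{x,0},L_{y,0},L,\rho$ equal a sufficiently large numerical constant, and likewise $\sigma,\sigma_g$ in the noisy case. Let $\epsilon$ be small and $R\ge1$. Suppose an $(R,N)$-algorithm succeeds on all such instances, in all dimensions.

(a) For noisy oracles,
$$N\ge c\,\frac{\Delta}{\epsilon^{2+q}}\left(1+\Big(\frac{\Delta}{R\,\epsilon^{2-p}}\Big)^{q-1}\right).$$

(b) For exact oracles, $N\ge c\Delta\epsilon^{-2}$.

(c) For exact oracles and a deterministic algorithm,
$$N\ge c\,\frac{\Delta}{\epsilon^2}\Big(1+\frac{\Delta}{R\,\epsilon}\Big).$$

These three bounds hold even if a refresh at $x$ reveals the entire function $g(x,\cdot)$. In addition:

(d) Whatever $N$ is, at least $\epsilon^{-q}/10$ calls to $\hat\nabla_yg$ are needed for noisy oracles, and at least one for exact oracles.

**Remark.** Parts (a) and (c) of the two theorems match in $\epsilon$, $R$ and $\Delta$, with no logarithmic gap. The smallest budget that preserves the optimal rate is $R=\Theta(\Delta\epsilon^{-(2-p)})$ in (a) and $R=\Theta(\Delta/\epsilon)$ in (c). Part (b) matches in $\epsilon$ for every $R$, but we do not show that the factor $(1+\Delta/R)^{1/3}$ is necessary.

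### 3.3 Sketch of the Proof

The lemmas below are proved in Appendix C, and the theorems in Appendices D and E. Taking $v_k$ after step 1, define
$$
e_k=v_k-\nabla_yg(u_k),\qquad \delta_k=\|y_k-y^*(x_k)\|,\qquad s_k=\|u_{k+1}-u_k\|.
$$
Let $r=1/(8+8L_{x,1}+8L_{y,1})$, and fix any $\Lambda\ge\kappa D_0+4\kappa^2\eta I$. Lemmas 1–3 assume (1), $\eta\le r/(4\kappa^2)$, and
$$
\begin{cases}
8(\sigma+\rho h)^ph^{p-1}\Lambda\le(L\eta)^p&\text{in the randomized version},\\
\rho h\Lambda\le L\eta&\text{in the deterministic version}.
\end{cases}\tag{2}
$$

**Lemma 1 (Dead reckoning).** For every $k<\bar K$,
$$
\mathbb E\|e_k\|^p\le(L\eta)^p,\qquad \mathbb E\delta_k\le(1-1/\kappa)^kD_0+2\kappa^2\eta.
$$
The sum of $\mathbb Es_k$ over any one period is at most $\Lambda$.

**Remark.** The integration error and the path length feed into each other. Because the mesh is fixed, the $p$-th moment of the error depends only on the first moment of the length. This lets an induction bound both.

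**Lemma 2 (Staying near the lower-level solution).** Let $\mathcal E$ be the event that $\delta_k\le r$ for all $k_0\le k<\bar K$. Then $\Pr(\mathcal E^c)\le R(2\kappa\eta/r)^p$. In the deterministic version, $\mathcal E$ always holds.

**Lemma 3 (Hypergradient error).** For $2k_0\le k<\bar K$ there are random variables $\xi_k\ge0$ with $\mathbb E\xi_k\le C\eta$ such that, on $\mathcal E$,
$$
\|m_k-\nabla\Phi(x_k)\|\le\tfrac18\|\nabla\Phi(x_k)\|+\xi_k.
$$
The constant $C$ does not depend on $\eta$, $h$ or $\Lambda$.

**Remark.** The inequality holds path by path, and $\mathbb E\xi_k$ is an unconditional expectation. We therefore need no independence between $\mathcal E$ and the upper-level noise. Theorem 1 follows from the descent inequality and a choice of $h$ satisfying (2).

For Theorem 2 we build $2R+2$ consecutive slopes, each of length about $\Delta/(R\epsilon)$. Along a slope, $y^*$ moves by only $O(\epsilon)$, in a hidden direction. That direction acts as a password: $f$ reveals the next slope only when it is queried at a $y$ aligned with the password. A refresh yields one password, so about half of them must come from Hessian queries. The change in $y^*$ is spread thinly along the slope, which lets us hide it under noise or between the queries of a deterministic algorithm.

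## 4 Conclusion

Under bounded variance, periodic lower-level refreshes can be removed at no cost in the $\epsilon$-rate. They become necessary when the variance is infinite or the algorithm is deterministic, and in both cases we determined their price. The results concern oracle complexity, and we report no experiments. BO-DR uses minibatches, and we have not optimized its dependence on $\kappa$. The sharp dependence of the trade-offs on $\kappa$ remains open.

## A Related Work

**Bilevel optimization.** Assumption 1 and the periodic schedule are due to Hao et al. (2024). Y. Wu et al. (2026) also use periodic updates. Gong et al. (2024a) remove the inner loop by querying $\nabla_yg$ at every step. We use their observation that the lower-level error need only be uniformly bounded by a constant and small on average.

Stronger smoothness assumptions on the samples give $\tilde O(\epsilon^{-3})$ total complexity (Yang et al., 2021; Gong et al., 2024b). Our $O(\epsilon^{-2})$ count of lower-level gradients needs no such assumption. Recent lower bounds concern the total number of calls, with Hessian-vector products (L. Chen et al., 2026) or without them (Gu et al., 2026). We know of no earlier trade-off between refreshes and other calls.

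**Integrating second derivatives.** Following a solution curve by prediction and occasional correction is classical (Allgower and Georg, 1990). Step 4 is a variant of the estimator of Arjevani et al. (2020). Evaluating the Hessian at a random point of a segment appears in Shen et al. (2019). Randomized and stratified quadrature go back to Bakhvalov (1959) and Haber (1966), and placing bumps between deterministic nodes is the standard lower-bound device in that subject. Adil et al. (2025) and W. Wu et al. (2026) study the opposite trade-off for single-level problems, where Hessians are the scarce resource.

**Lower-bound techniques.** Hidden chains are from Carmon et al. (2020), and Bernoulli masking is from Arjevani et al. (2023). The $R$-independent terms in Theorem 2 are their single-level rates, together with the heavy-tailed rate of Zhang et al. (2020). We include a short proof of those terms so that all cases are covered in one model. The $R$-dependent terms are new.

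## B Technical Lemmas

**Lemma 4** (Hao et al., 2024, Lemmas 8–10). Under Assumptions 1 and 2, the map $y^*$ is $\kappa$-Lipschitz and $\|\nabla_xf(x,y^*(x))\|\le\|\nabla\Phi(x)\|+\kappa M$. There are constants $L_z,K_0,K_1$, depending only on the parameters in Assumptions 1 and 2(i)–(iii), such that for $\|x'-x\|\le r/(2\kappa)$,
$$
\begin{gathered}
\|z^*(x')-z^*(x)\|\le L_z\|x'-x\|,\\
\Phi(x')\le\Phi(x)+\langle\nabla\Phi(x),x'-x\rangle+\tfrac12\big(K_0+K_1\|\nabla\Phi(x)\|\big)\|x'-x\|^2.
\end{gathered}
$$

Assumption 2 also gives $\|z^*(x)\|\le M/\mu$. The next lemma is the Euclidean form of the inequality of von Bahr and Esseen (1965).

**Lemma 5.** Let $X_0,\dots,X_n$ be random vectors in $L^p$ with $\mathbb E[X_j\mid X_0,\dots,X_{j-1}]=0$ for $j\ge1$. Then
$$
\mathbb E\Big\|\sum_{j=0}^nX_j\Big\|^p\le\mathbb E\|X_0\|^p+2\sum_{j=1}^n\mathbb E\|X_j\|^p.
$$

*Proof.* Let $J(a)=\|a\|^{p-2}a$, with $J(0)=0$. We claim that $\|J(a)-J(b)\|^2\le4\|a-b\|^{2(p-1)}$. For fixed norms $s=\|a\|$ and $t=\|b\|$, the left side is affine in the cosine of the angle between $a$ and $b$, and the right side is concave. It therefore suffices to check the cosines $\pm1$. These cases follow from $|s^{p-1}-t^{p-1}|\le|s-t|^{p-1}$ and $s^{p-1}+t^{p-1}\le2(s+t)^{p-1}$.

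Integrating along a segment gives $\|a+b\|^p\le\|a\|^p+p\langle J(a),b\rangle+2\|b\|^p$. Apply this to successive partial sums and take expectations. ∎

## C Proof of Lemmas in Section 3.3

### C.1 Proof of Lemma 1

An exact gradient step of size $1/L$ on $g(x_k,\cdot)$ contracts the distance to $y^*(x_k)$ by the factor $1-1/\kappa$. Also $\|\nabla_yg(u_k)\|\le L\delta_k$. Hence
$$
\delta_{k+1}\le(1-1/\kappa)\delta_k+\|e_k\|/L+\kappa\eta,\qquad
s_k\le\eta+\delta_k+\|e_k\|/L.\tag{3}
$$

Suppose $k$ and $k+1$ lie in the same period. Then $e_{k+1}-e_k$ is the sum over $j<n_k$ of
$$
X_j=\hat H\big(u_k+(j+U_{k,j})\omega_k\big)\omega_k-\int_0^1H\big(u_k+(j+t)\omega_k\big)\omega_k\,dt.
$$
Let $\mathcal G_k$ be the $\sigma$-algebra generated by everything before step 4 of iteration $k$. In the randomized version, given $\mathcal G_k$, the $X_j$ are independent and centered, with $L^p$ norm at most $(\sigma+\rho h)\|\omega_k\|$. Since $n_k\|\omega_k\|^p\le h^{p-1}s_k$, Lemma 5 gives
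$$
\mathbb E[e_{k+1}-e_k\mid\mathcal G_k]=0,\qquad
\mathbb E\big[\|e_{k+1}-e_k\|^p\mid\mathcal G_k\big]\le2(\sigma+\rho h)^ph^{p-1}s_k.\tag{4}
$$
In the deterministic version, $\|e_{k+1}-e_k\|\le\rho hs_k$.

We now argue by induction. Assume $\mathbb E\|e_j\|^p\le(L\eta)^p$ for all $j<k$. By Jensen's inequality and (3), for $j<k$,
$$
\mathbb E\delta_j\le(1-1/\kappa)^jD_0+2\kappa^2\eta,\qquad
\mathbb Es_j\le(1-1/\kappa)^jD_0+4\kappa^2\eta.\tag{5}
$$
Let $k'$ be the first index of the period containing $k$. Then $\sum_{j=k'}^{k-1}\mathbb Es_j\le\kappa D_0+4\kappa^2\eta I\le\Lambda$.

In the randomized version, Lemma 5 and (1) give $\mathbb E\|e_{k'}\|^p\le2\sigma_g^pB_g^{1-p}\le\frac12(L\eta)^p$. Applying Lemma 5 again, with (4) and (2),
$$
\mathbb E\|e_k\|^p\le\tfrac12(L\eta)^p+4(\sigma+\rho h)^ph^{p-1}\Lambda\le(L\eta)^p.
$$
In the deterministic version, $e_{k'}=0$, so $\|e_k\|\le\rho h\Lambda\le L\eta$. This completes the induction, and (5) gives the remaining claims. ∎

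### C.2 Proof of Lemma 2

By (4), $\|e_k\|^p$ is a submartingale within each period. Doob's maximal inequality, Lemma 1 and a union bound over the periods give
$$
\Pr\Big(\max_{k<\bar K}\|e_k\|>\mu r/2\Big)\le R\,(2\kappa\eta/r)^p.
$$
Outside this event, (3) gives $\delta_k\le\eta+r/2+\kappa^2\eta\le r$ for $k\ge k_0$. In the deterministic version, Lemma 1 directly gives $\delta_k\le3\kappa^2\eta\le r$ for $k\ge k_0$. ∎

### C.3 Proof of Lemma 3

Let $\nu_k$ be the distance from $(m_k,c_k)$ to its conditional mean $\nabla f(u_k)-H(u_k)^\top z_k$. Since $\|z_k\|\le M/\mu$, Lemma 5 gives
$$
\mathbb E\nu_k\le2(1+M/\mu)\sigma B^{-1/q}\le C\eta.
$$
Write $z_k^*=z^*(x_k)$ and $\zeta_k=\|z_k-z_k^*\|$. Work on $\mathcal E$, with $k\ge k_0$, so that Assumption 1 applies between $(x_k,y^*(x_k))$ and $u_k$.

The expression $\nabla_yf-H_yz_k^*$ vanishes at $(x_k,y^*(x_k))$. Therefore
$$
\|\nabla_yf(u_k)-H_y(u_k)z_k^*\|\le(L_{y,0}+L_{y,1}M+\rho M/\mu)\,\delta_k.
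$$
The projection in step 3 is nonexpansive and fixes $z_k^*$, and $\|\mathrm{Id}-H_y(u_k)/L\|\le1-1/\kappa$. With Lemma 4 this yields
$$
\zeta_{k+1}\le(1-1/\kappa)\zeta_k+C(\delta_k+\nu_k+\eta).
$$
Since $\zeta_{k_0}\le2M/\mu$, for $k\ge2k_0$ we get
$$
\zeta_k\le\bar\zeta_k:=\eta+C\sum_{j=k_0}^{k-1}(1-1/\kappa)^{k-1-j}(\delta_j+\nu_j+\eta).
$$
The variable $\bar\zeta_k$ is defined on the whole probability space, and $\mathbb E\bar\zeta_k\le C\eta$ by Lemma 1.

Finally, Assumption 1 and Lemma 4 give, on $\mathcal E$,
$$
\|m_k-\nabla\Phi(x_k)\|\le\Big(L_{x,0}+L_{x,1}\big(\|\nabla\Phi(x_k)\|+\kappa M\big)+\frac{\rho M}\mu\Big)\delta_k+L\zeta_k+\nu_k.
$$
As $L_{x,1}\delta_k\le1/8$ on $\mathcal E$, we may take $\xi_k=C\delta_k+L\bar\zeta_k+\nu_k$. ∎

## D Proof of Theorem 1

**Accuracy.** Assume the conditions of Lemmas 1–3, and $K_1\eta\le1/2$. For any vectors $a,m$ we have $\langle a,m/\|m\|\rangle\ge\|a\|-2\|m-a\|$, with the convention $0/\|0\|=0$. On $\mathcal E$, Lemmas 3 and 4 therefore give, for $k\ge2k_0$,
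$$
\Phi(x_{k+1})\le\Phi(x_k)-\tfrac\eta2\|\nabla\Phi(x_k)\|+2\eta\xi_k+\tfrac12K_0\eta^2.
$$
Sum over $k$, use $x_{2k_0}=x_0$, multiply by $\mathbf 1_{\mathcal E}$ and take expectations:
$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1K\sum_{k=2k_0}^{\bar K-1}\|\nabla\Phi(x_k)\|\Big]\le\frac{2\Delta}{K\eta}+C\eta\le C\eta.\tag{6}
$$
In the randomized version, this says $\mathbb E[\mathbf 1_{\mathcal E}\|\nabla\Phi(\hat x)\|]\le C_*\eta$ for a constant $C_*$. In the deterministic version, Lemma 3 gives
$$
\tfrac78\|\nabla\Phi(x_k)\|-C\eta\le\|m_k\|\le\tfrac98\|\nabla\Phi(x_k)\|+C\eta.
$$
Together with (6), this implies $\|\nabla\Phi(\hat x)\|\le C_*\eta$ after enlarging $C_*$.

Set $\eta=\epsilon/(10C_*)$. The upper bounds required of $\eta$ hold for small $\epsilon$.

**Parameters and cost.** In cases (b) and (c), take $p=2$. Let $R_\star$ be $\Delta\epsilon^{p-2}$ in case (a), $\Delta$ in case (b), and $\Delta/\epsilon$ in case (c). By leaving refreshes unused, we may assume $R\le\lceil R_\star\rceil\le2\Delta/\epsilon$.

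For small $\epsilon$ we have $\bar K\le3\Delta/\eta^2$. Hence $\Lambda=C_1\Delta/(R\epsilon)$ is admissible and at least $1$ for a suitable constant $C_1$. By Lemma 1, the expected number of calls in steps 2 and 4 is at most
$$
(2B+1)\bar K+R\Lambda/h.\tag{7}
$$
The first term is at most $C\Delta\epsilon^{-2-q}$ in case (a) and $C\Delta\epsilon^{-2}$ otherwise. For a small enough constant $c$, the following meshes satisfy (2). In case (a), use $h\le1$ and $(p-1)(q-1)=1$.

| Case | Mesh $h$ | Bound on $R\Lambda/h$ |
|---|---|---|
| (a) | $c\,\epsilon^q\Lambda^{1-q}$ | $C\Delta\epsilon^{-2-q}(R_\star/R)^{q-1}$ |
| (b) | $c\,(\epsilon^2/\Lambda)^{1/3}$ | $C\Delta\epsilon^{-2}(R_\star/R)^{1/3}$ |
| (c) | $c\,\epsilon/\Lambda$ | $C\Delta\epsilon^{-2}R_\star/R$ |

This proves (c).

In cases (a) and (b), abort the run before it exceeds ten times the budget (7). An abort has probability at most $1/10$. By Lemma 2, $\Pr(\mathcal E^c)\le C\Delta\epsilon^{2p-2}\le1/10$ for small $\epsilon$. By Markov's inequality, $\Pr(\mathcal E\text{ and }\|\nabla\Phi(\hat x)\|>\epsilon)\le1/10$. The success probability is thus at least $7/10$. The number of samples per refresh is $B_g$. ∎

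## E Optimality: Proof of Theorem 2

Put $\lambda=2\epsilon$. We construct functions $\bar f,\bar g$ and use the instance
$$
f(u)=\lambda^2\bar f(u/\lambda),\qquad g(u)=\lambda^2\bar g(u/\lambda),\qquad u_0=0.
$$
This scaling multiplies gradients by $\lambda$, preserves Hessians, and divides the Lipschitz constant of $H$ by $\lambda$. We describe queries in the coordinates of $\bar f$ and $\bar g$. In this appendix, $C$ is a numerical constant. For $Z\sim\mathrm{Bernoulli}(\pi)$ we will use
$$
\mathbb E|Z/\pi-1|^p\le2\pi^{1-p}.\tag{8}
$$

### E.1 A chain of long slopes

For $a\in\mathbb R^d$ and a unit vector $\theta\in\mathbb R^d$, define
$$
P(a)=\sqrt{1+\|a\|^2}-1,\qquad \tau_\theta(a)=2\langle\theta,a\rangle-P(a).
$$
Then $\tau_\theta(0)=0$, $\|\nabla\tau_\theta\|\le3$ and $\|\nabla^2\tau_\theta(a)\|\le(1+\|a\|^2)^{-1/2}$. If $\tau_\theta(a)>1$, then $\langle\theta,a\rangle>\|a\|/2$. So for fixed $a$ and $\theta$ uniform on $\{\pm d^{-1/2}\}^d$, Hoeffding's inequality gives
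$$
\Pr(\tau_\theta(a)>1)\le e^{-d/8}.\tag{9}
$$

Fix a smooth nondecreasing function $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $\ell\ge1$, let $\psi(t)=S(t-1)$ and
$$
\phi(t)=2\int_{-\infty}^tS(s+4)S(3-s)\,ds,\qquad
V(t)=2\int_{-\infty}^tS(s-1)S(2\ell+1-s)\,ds.
$$
These three functions are nondecreasing, and their first two derivatives are bounded independently of $\ell$. Both $\psi$ and $V$ vanish on $(-\infty,1]$. Moreover $0\le\phi\le14$, $0\le V\le4\ell$, and $\phi'+V'\ge2$ on $[-3,2\ell]$.

Write $x=(x^1,\dots,x^T)\in(\mathbb R^d)^T$. Given unit vectors $\theta_1,\dots,\theta_T$, put $t_i=\tau_{\theta_i}(x^i)$.

**Lemma 6.** Let $\gamma_1,\dots,\gamma_{T-1}:\mathbb R\to[0,1]$ be smooth, nondecreasing and equal to $1$ on $[2\ell,\infty)$. With the convention $\gamma_0(t_0)=1$, define
$$
\Psi(x)=\sum_{i=1}^T\big[P(x^i)-V(t_i)-\gamma_{i-1}(t_{i-1})\phi(t_i)\big].
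$$
Then $\Psi(0)-\inf\Psi\le18T\ell$, and $\|\nabla\Psi(x)\|>1/2$ whenever $t_T\le1$.

*Proof.* We have $\Psi(0)\le0$ and $\Psi\ge-T(4\ell+14)$, which gives the first claim.

For the second, let $i$ be the first index with $t_i<2\ell$. Then $\gamma_{i-1}(t_{i-1})=1$, and
$$
\nabla_{x^i}\Psi=(1+A)\nabla P(x^i)-2A\theta_i,\qquad
A=V'(t_i)+\phi'(t_i)+\gamma_i'(t_i)\phi(t_{i+1})\ge0.
$$
The last term of $A$ is absent if $i=T$.

If $t_i\ge-3$, then $A\ge2$. As $\|\nabla P\|\le1$, the norm is at least $A-1\ge1$.

If $t_i<-3$, then $\|x^i\|>1$, so $\|\nabla P(x^i)\|>1/\sqrt2$. Also $2\langle\theta_i,x^i\rangle<P(x^i)\le\|x^i\|$. Since $\nabla P(x^i)$ is a positive multiple of $x^i$, it makes an angle above $60^\circ$ with $\theta_i$. The distance from $(1+A)\nabla P(x^i)$ to the ray $\mathbb R_+\theta_i$ is therefore at least $\sqrt{3/8}>1/2$. ∎

### E.2 The bilevel instance

In Sections E.2–E.4, assume $R\le\Delta/\epsilon$ and set
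$$
T=2R+2,\qquad \ell=\frac{\Delta}{18T\lambda^2}\ge\frac{\Delta}{288R\epsilon^2}\ge\frac1{144\lambda}.\tag{10}
$$
Fix a smooth compactly supported function $\chi$ with $\chi(s)=s$ on $[-1,1]$. Let $w_1,\dots,w_T\in\mathbb R^d$ be unit vectors; these are the passwords.

Let $(\alpha,b)$ be either $(\ell^{-2},\ell)$ or $(\lambda,1/\lambda)$. In both cases $\alpha\ge\ell^{-2}$ and $b\ge2$ for small $\epsilon$. Let $a_1,\dots,a_T$ be smooth functions satisfying
$$
a_i=0\text{ on }(-\infty,\ell],\quad a_i=2\text{ on }[2\ell,\infty),\quad 0\le a_i'\le C/\ell,\quad |a_i''|\le C\alpha.\tag{11}
$$
For $y=(y^1,\dots,y^T)\in(\mathbb R^d)^T$, define
$$
\begin{aligned}
\bar f(x,y)&=\sum_{i=1}^T\Big[P(x^i)-V(t_i)-\psi\big(\tau_{w_{i-1}}(y^{i-1})\big)\phi(t_i)\Big],\\
\bar g(x,y)&=\tfrac12\|y\|^2-\sum_{i=1}^Ta_i(t_i)\,b\,\chi\big(\langle w_i,y^i\rangle/b\big).
\end{aligned}
$$
For $i=1$, the factor $\psi(\cdot)$ is replaced by $1$. Let $H_0=[0,\mathrm{Id}]$.

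**Lemma 7.** For small $\epsilon$, the scaled instance satisfies Assumptions 1 and 2 with the parameters of Theorem 2, and $\|H-H_0\|\le C(\ell^{-1}+b^{-1})$ everywhere. No point with $t_T\le1$ is $\epsilon$-stationary.

*Proof.* The summands of $\bar f$ depend on disjoint groups of variables and have bounded Hessians. So Assumption 1 holds with $L_{x,1}=L_{y,1}=0$. Also $\|\nabla_yf\|\le C\lambda\sqrt T\le C\sqrt{\Delta\epsilon}\le1$.

Write the $i$-th coupling term of $\bar g$ as $A_i(x^i)Q_i(y^i)$, where $A_i=a_i(t_i)$. Wherever $a_i'(t_i)\ne0$, we have $\|x^i\|\ge\ell/2$ and hence $\|\nabla^2t_i\|\le2/\ell$. Thus
$$
|A_i|\le2,\quad\|\nabla A_i\|\le C/\ell,\quad\|\nabla^2A_i\|\le C\alpha,\quad
\|\nabla^jQ_i\|\le Cb^{1-j}\ \ (0\le j\le3).
$$
The coupling terms also depend on disjoint groups of variables. Writing $\bar H$ for the Jacobian of $\nabla_y\bar g$, we obtain
$$
\|\nabla_x^2\bar g\|\le C\alpha b\le C,\qquad
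\|\bar H-H_0\|\le C(\ell^{-1}+b^{-1})\le\tfrac12,\qquad
\mathrm{Lip}(\bar H)\le C(\alpha+b^{-2})\le C\lambda.
$$
This gives Assumption 2(ii) and (iii).

Since $0\le a_i\le2\le b$, the gradient $\nabla_y\bar g$ vanishes at $y^i=a_i(t_i)w_i$. This point is the lower-level solution, and it is $0$ at $x=0$. The hyperobjective of $(\bar f,\bar g)$ is therefore the function $\Psi$ of Lemma 6 with
$$
\gamma_i(t)=\psi\Big(2a_i(t)+1-\sqrt{1+a_i(t)^2}\Big).
$$
Each $\gamma_i$ is nondecreasing. It equals $1$ for $t\ge2\ell$ because $5-\sqrt5>2$. By Lemma 6, the scaled gap is at most $18T\ell\lambda^2=\Delta$, and $\|\nabla\Phi\|>\lambda/2=\epsilon$ whenever $t_T\le1$. ∎

**What a query can reveal.** Let $\mathcal K_i$ consist of $\theta_1,\dots,\theta_i$ and the pairs $(w_j,a_j)$ with $j<i$. Let $f_i$ be $\bar f$ with each summand $j>i$ replaced by $P(x^j)$. Let $g_i$ be $\bar g$ with the coupling terms $j\ge i$ removed. Both functions are determined by $\mathcal K_i$.

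Call $(x,y)$ *$i$-blind* if $t_j\le1$ for all $j>i$ and $\tau_{w_j}(y^j)\le1$ for all $j\ge i$. The functions $\psi,\psi',V'$ vanish on $(-\infty,1]$, and each $a_j$ vanishes on a neighborhood of that set. So at an $i$-blind point,
$$
\nabla\bar f(x,y)=\nabla f_i(x,y),\qquad \bar g(x',\cdot)=g_{i+1}(x',\cdot)\ \text{ for all }x'\text{ near }x.\tag{12}
$$
We identify a refresh at $x$, or an output $x$, with the point $(x,0)$. A refresh returns all of $\bar g(x,\cdot)$. The budgets $R$ and $N$ are enforced on every sequence of answers.

### E.3 Noisy oracles

Take $(\alpha,b)=(\ell^{-2},\ell)$ and $a_i(t)=2S(t/\ell-1)$. Draw all $\theta_i$ and $w_i$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Both gradient oracles are exact. The Hessian oracle returns
$$
\hat H=H_0+\frac Z\pi(H-H_0),\qquad Z\sim\mathrm{Bernoulli}(\pi),\quad\pi=\ell^{-q}.
$$
It is unbiased. By Lemma 7 and (8), its $p$-th central moment is at most $2(C/\ell)^p\ell^p=2C^p$.

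Suppose $N\le R/(10\pi)$. We compare the real run with a simulated run that uses the same hidden vectors, algorithm seed and coins $Z$. The simulation keeps a counter $i$, initially $1$, and answers as follows.

- An upper-level query is answered from $f_i$.
- A Hessian query with $Z=0$ is answered by $H_0$.
- A refresh, or a Hessian query with $Z=1$, is answered as if $\bar g$ were $g_{i+1}$. The counter then increases by one.

The simulation stops if the counter reaches $T$.

Fix the seed and the coins. When the counter equals $i$, the simulated history and the next point are determined by $\mathcal K_i$. Given that history, the hidden vectors outside $\mathcal K_i$ remain independent and uniform. By (9), the next point fails to be $i$-blind with probability at most $2Te^{-d/8}$.

Choose $d$ so that $2T(N+R+1)e^{-d/8}\le1/10$. With probability at least $9/10$, every simulated point, including the output, is blind for its counter value. By (12), the two runs then coincide for as long as the simulation lasts.

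The expected number of coins equal to $1$ is at most $R/10$. With probability at least $9/10$ there are at most $R$ of them, in which case the counter stays at most $2R+1<T$. So with probability at least $4/5$, the real output has $t_T\le1$ and is not $\epsilon$-stationary. The same failure bound holds for some fixed choice of the hidden vectors.

A successful algorithm must therefore have
$$
N>\frac{R\ell^q}{10}\ge cR\Big(\frac\Delta{R\epsilon^2}\Big)^q
=c\,\frac\Delta{\epsilon^{2+q}}\Big(\frac\Delta{R\epsilon^{2-p}}\Big)^{q-1}.\tag{13}
$$

### E.4 Deterministic algorithms

Take $(\alpha,b)=(\lambda,1/\lambda)$ and $n=\lceil\lambda\ell^2\rceil$. By (10), $n\le2\lambda\ell^2$ for small $\epsilon$.

We first show that, given at most $n$ real numbers, some function $a$ satisfying (11) has $a'=0$ at all of them. Divide $[\ell,2\ell]$ into $2n$ equal intervals. At least $n$ of these contain none of the numbers in their interior. On each of $n$ such intervals, let $a$ rise by $2/n$ along a rescaled copy of $S$, and keep $a$ constant elsewhere. Then $0\le a'\le C/\ell$ and $|a''|\le Cn/\ell^2\le C\lambda$, as required.

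Suppose $N\le Rn$, and take $d>N+R+1$. An adversary fixes any unit vector $\theta_1$ and proceeds in stages. In stage $i$ it has fixed $\mathcal K_i$, and it answers upper-level and Hessian queries from $f_i$ and $g_i$. The stage ends after $n$ such answers, or as soon as a refresh is requested. The adversary then does three things.

1. It chooses unit vectors $w_i$ and $\theta_{i+1}$ orthogonal, respectively, to the blocks $y^i$ and $x^{i+1}$ of all points seen so far, including a pending refresh.
2. It chooses $a_i$ satisfying (11) with $a_i'(t_i)=0$ at every Hessian query of stage $i$.
3. It answers the pending refresh, if any, from $g_{i+1}$.

When the algorithm stops, the adversary adds the output to the list of points and fixes all remaining data by the same rules.

We check that all answers agree with the final instance. By orthogonality, every point of stage $i$ is $i$-blind. By (12), the upper-level answers and the refreshes are correct. At a Hessian query of stage $i$, the true $\bar H$ differs from the answer only by
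$$
-\big[\nabla Q_i\nabla A_i^\top,\ A_i\nabla^2Q_i\big]
$$
in block $i$. The first entry vanishes because $a_i'(t_i)=0$. The second vanishes because $\langle w_i,y^i\rangle=0$ and $\chi''(0)=0$.

At most $R+N/n\le2R$ stages end before the algorithm stops. Since $T=2R+2$, the vector $\theta_T$ is chosen after the output is known. The output thus has $t_T\le0$ and is not $\epsilon$-stationary. A successful deterministic algorithm must therefore have
$$
N>Rn\ge R\lambda\ell^2\ge c\,\frac{\Delta^2}{R\epsilon^3}.\tag{14}
$$

### E.5 The terms that do not depend on $R$

Now let $R$ be arbitrary. Take $\bar g=\frac12\|y\|^2$ and $\bar f=\Psi(x)$, where $\Psi$ is as in Lemma 6 with $\ell=1$, $\gamma_i=\psi$ for $i\ge1$, and $T=\lfloor\Delta/(18\lambda^2)\rfloor$. Draw the $\theta_i$ as in Section E.3. The Hessian of $\Psi$ is block tridiagonal with bounded blocks, so the scaled instance is admissible. The lower-level oracles carry no information.

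Let $\Psi_j$ be $\Psi$ with each summand $i>j$ replaced by $P(x^i)$. It depends only on $\theta_1,\dots,\theta_j$. At a query $x$, let $j$ be the largest index with $t_j>1$, or $0$ if there is none. Then $\nabla\Psi(x)=\nabla\Psi_{j+1}(x)$ and $\|\nabla\Psi_{j+1}(x)-\nabla\Psi_j(x)\|\le C$. The oracle returns
$$
\nabla\Psi_j(x)+\frac Z\pi\big(\nabla\Psi_{j+1}(x)-\nabla\Psi_j(x)\big),\qquad Z\sim\mathrm{Bernoulli}(\pi).
$$
For $\pi=1$ it is exact. For $\pi=\lambda^q$, its scaled version satisfies Assumption 3 by (8).

Simulate the run with a counter $i$, initially $0$. Compute $j$ from $t_1,\dots,t_i$ only, answer by the same formula, and increase the counter when $Z=1$. The simulated history depends only on $\theta_1,\dots,\theta_i$. As in Section E.3, for large $d$ and with probability at least $9/10$, every point has $t_{i+1},\dots,t_T\le1$, and the two runs coincide.

If $N\le T/(10\pi)$, the counter stays below $T$ with probability at least $9/10$. The algorithm then fails with probability at least $4/5$. Hence
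$$
N\ge c\Delta\epsilon^{-2-q}\ \text{ for noisy oracles},\qquad N\ge c\Delta\epsilon^{-2}\ \text{ for exact oracles}.\tag{15}
$$

This proves (b). For $R\le\Delta/\epsilon$, parts (a) and (c) follow by combining (15) with (13) and (14). For $R>\Delta/\epsilon$, the $R$-dependent terms in (a) and (c) are dominated by (15).

### E.6 The number of lower-level gradient samples

Take $d_x=d_y=1$, with no rescaling, and
$$
f(x,y)=\sqrt{1+y^2},\qquad g(x,y)=\tfrac12(y-x-\beta)^2,\qquad\beta\in\{-2\epsilon,2\epsilon\}.
$$
Both instances are admissible, and they have the same $\nabla f$ and $H$. For $\epsilon\le1/2$, an $\epsilon$-stationary point satisfies $|x+\beta|<2\epsilon$, so no point is $\epsilon$-stationary for both. At least one lower-level gradient call is therefore necessary.

In the noisy case, let $\hat\nabla_yg=y-x-\beta Z/\pi$ with $\pi=\epsilon^q$. By (8), its $p$-th central moment is at most $8$. Run the algorithm on both instances with the same seed and coins. If it makes at most $1/(10\pi)$ lower-level gradient calls, then with probability at least $9/10$ all coins are $0$ and the two outputs agree. The two success probabilities then sum to at most $11/10$, so one of them is below $2/3$. This proves (d). ∎
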